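# Lower Bounds for Point-Sliding with n + k Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The simplices method of Yamnitsky and Levin stores $n+1$ inequalities in $\mathbb R^n$ and lowers the logarithm of the volume by order $1/n^2$ per cut, whereas the ellipsoid method achieves order $1/n$. We ask how much can be gained by storing $n+k$ inequalities. A *sliding method* replaces, in each iteration, one stored inequality by a nonnegative combination of itself and the new cut. For $k\le c_0n/\log n$, with $c_0$ an absolute constant, we prove that no sliding method can guarantee a long-run decrease of more than $O(k\log n/n^2)$ per cut. This is sharp up to the factor $\log n$. For arbitrary updates and $k\le c_0n^{1/3}$ we prove the bound $O(k^4/n^2)$. Both bounds allow any choice of trial points. They concern the volume of the stored polytope, against an oracle that sees the stored inequalities and whose cuts need not have a common solution.

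**Key Words:** Cutting plane method, point-sliding, ellipsoid method, lower bound, volume.

## 1 Introduction

To shrink a volume in $\mathbb R^n$ by the factor $\exp(-nL)$, the ellipsoid method takes $O(n^2L)$ iterations. The simplices method of Yamnitsky and Levin [1982] takes $O(n^3L)$. In return, it only stores nonnegative combinations of the given inequalities, an advantage stressed by Levin [2021]. Faigle et al. [1997] described its update as *point-sliding* and optimized the step, and in their experiments it needed far fewer iterations than the ellipsoid method. Criado et al. [2021] optimize one facet against many inequalities at once. At the other extreme, the volumetric method of Vaidya [1996] takes $O(nL)$ iterations, and Anstreicher [1998] showed that it can be run with $25n$ inequalities.

One may therefore hope that a few extra inequalities, better trial points or better steps would remove the lost factor $n$. Our main result (Theorem 4.4) rules this out for point-sliding. Let $k\le c_0n/\log n$ and $L\ge2\log(n+k)$. Then every sliding method with $n+k$ inequalities needs

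$$\Omega\!\left(\frac{n^3L}{k\log n}\right)$$

iterations in the worst case. In particular, it is asymptotically slower than the ellipsoid method whenever $k=o(n/\log n)$. For arbitrary updates and $k\le c_0n^{1/3}$ we obtain the weaker bound $\Omega(n^3L/k^4)$ (Theorem 5.2). So the Yamnitsky–Levin rate is optimal, up to a constant factor, among all methods with $n+O(1)$ inequalities.

These statements refer to the volume of the stored polytope, which is how such methods recognize infeasibility. They do not follow from the known memory lower bounds for convex optimization (Marsden et al. [2022], Menart et al. [2026]). Those treat subquadratic memory, while one simplex already occupies $n^2$ numbers.

Our oracle uses three familiar devices: answers orthogonal to what the method has stored, as in the resisting oracles of Nemirovsky and Yudin [1983]; leverage scores, as in Vaidya [1996]; and the freezing of coordinates, as in Beck and Fiala [1981].

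Section 2 defines the methods, and Section 3 collects four tools. Section 4 constructs the oracle for sliding methods, and Section 5 treats arbitrary updates. The algorithm in Section 6 is included only to show that the main lower bound is sharp up to its logarithm.

## 2 Methods with n + k Inequalities

Throughout, $m=n+k$ with $1\le k\le n$ and $n\ge2$. Logarithms are natural, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes absolute constants, not always the same.

A method stores a system

$$s_i(x):=d_i+y_i^Tx\ge0,\qquad 1\le i\le m, \tag{1}$$

with solution set $P$. We write $Y$ for the matrix with rows $y_i^T$ and $Y_I$ for its submatrix with row set $I$. The system is *proper* if $P$ is bounded and some point satisfies all inequalities strictly.

**Definition 2.1:** In each iteration, a *method with $m$ inequalities* names a trial point $z$. An oracle returns a cut $g^T(x-z)\ge0$ with $g\neq0$. The method then stores a new system (1) whose solution set contains all points of $P$ that satisfy the cut. It is a *sliding method* if, up to positive scaling of rows, it always does so by replacing a single $s_j$ with

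$$\alpha s_j(x)+c\,g^T(x-z),\qquad \alpha,c\ge0,\quad(\alpha,c)\ne(0,0). \tag{2}$$

All choices of the method may depend on the whole history and may be random. The oracle sees the stored system and the steps taken. We write $P_t$ for the solution set after $t$ iterations.

For $k=1$, step (2) is the rotation of a facet studied by Faigle et al. [1997]. The case $\alpha=0$ exchanges a stored inequality for the cut, so methods that only add and drop cuts are included.

If some $P_t$ is unbounded and has interior points, the oracle can return one of its recession directions as $g$ from then on. All later volumes are then infinite, and our lower bounds hold trivially.

The space of *dependencies* of (1) is $K=\{w\in\mathbb R^m\mid Y^Tw=0\}$. For $w\in K$, the function $\sum_i w_is_i(x)$ is constant. Let (1) be proper, and let $x_c$ be its analytic center, the maximizer of $\prod_i s_i$ on $P$. The *central weights* $w_i=1/s_i(x_c)$ form a dependency with $\sum_i w_is_i\equiv m$. Define

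$$D=\max_{|I|=n}\ |\det Y_I|\prod_{i\in I}w_i .$$

This number is invariant under translations and under positive scaling of rows. By these operations we can reach the *standard form*, in which $x_c=0$ and $d=\mathbf 1$, so that $\mathbf 1\in K$.

**Lemma 2.2:** *For a proper system, $\operatorname{vol}P\ge 2^n/(n!D)$, and $P$ lies in a simplex of volume $m^n/(n!D)$.*

*Proof:* Assume standard form and let $I$ attain the maximum. By Cramer's rule, every row of $Y$ is a combination of the rows of $Y_I$ with coefficients in $[-1,1]$. Hence $P\supseteq\{x\mid\|Y_Ix\|_1\le1\}$. On the other hand, every point of $P$ satisfies $s_i\ge0$ for $i\in I$ and $\sum_{i\in I}s_i\le m$. □

## 3 Dependencies and Determinants

For a subspace $V$, let $\ell_i(V)$ be the squared length of the orthogonal projection of the unit vector $e_i$ onto $V$. Thus $\sum_i\ell_i(V)=\dim V$, and $v_i^2\le\ell_i(V)\|v\|^2$ for $v\in V$.

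For $a\in\mathbb R^m_+$ put $\hat a_i=\max\{a_i,1/8\}$ and

$$H(a)=\sum_{i=1}^m(a_i-1-\log\hat a_i).$$

**Lemma 3.1:** *One can write $a-\mathbf 1=a'+a''$ with $\|a'\|^2\le4H(a)$ and $\|a''\|_1\le4H(a)$. If $\sum_i a_i\le m$, then $\sum_i\log\hat a_i\le-H(a)$.*

*Proof:* The $i$th term of $H(a)$ is at least $\frac14\min\{|a_i-1|,|a_i-1|^2\}$. Put the coordinates with $|a_i-1|\le1$ into $a'$ and the others into $a''$. The second statement is immediate. □

Our cuts will come from unit vectors whose negative entries are very small.

**Lemma 3.2:** *Let $1\le r\le m/8$, and let $N\subseteq\{1,\dots,m\}$ have at least $m/2$ elements. Suppose that at most $r$ homogeneous linear equations are given, and that they imply $\mathbf 1^T\xi=0$. Then they have a solution $\xi$ supported on $N$ with*

$$\|\xi\|=1,\qquad -\frac{8\sqrt r}{m}\le\xi_i\le\frac1{\sqrt r}\quad\text{for all }i .$$

*In particular, $|\xi_i|\le1/\sqrt r$.*

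*Proof:* Put $A=m/(4r)-1\ge m/(8r)$. The solutions supported on $N$ with all entries in $[-1,A]$ form a polytope. Let $\zeta$ be a vertex, and let $p$ be the number of its entries equal to $A$. At most $r$ entries in $N$ lie strictly between the bounds, so

$$0=\mathbf 1^T\zeta\le(p+r)(A+1)-m/2 .$$

Hence $p\ge r$ and $\|\zeta\|\ge A\sqrt r$. Take $\xi=\zeta/\|\zeta\|$. □

**Lemma 3.3** (low $M^*$-estimate)**:** *Let $B\subseteq\mathbb R^m$ be a bounded set containing $0$, let $l\ge1$ be an integer, and let $\gamma$ be a standard Gaussian vector. There is a subspace $W$ of codimension at most $l$ such that*

$$\|v\|\le\frac{C}{\sqrt l}\ \mathbb E\sup_{b\in B}\gamma^Tb\qquad\text{for all }v\in B\cap W .$$

*Proof:* This is due to Milman and to Pajor and Tomczak-Jaegermann [1986]. See Vershynin [2018], Theorem 9.4.2. □

The last tool follows all minors of $Y$ at once. Let $Y$ have rank $n$, let $q$ be a Euclidean norm on $K$, and let the columns of $Z$ form a $q$-orthonormal basis of $K$. There is a number $\Delta=\Delta(Y,q)>0$ such that

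$$|\det[\,Y\ F\,]|=\Delta\,|\det Z^TF|$$

for all matrices $F$ of the size of $Z$. Indeed, both determinants are nonzero alternating forms of top degree on the quotient by the column space of $Y$. In particular, if $\bar I$ is the complement of $I$, then

$$|\det Y_I|=\Delta\,|\det Z_{\bar I}|. \tag{3}$$

Consider a step (2) with $g=-Y^T\xi$, leading to $Y'$ and $K'$. For $w'\in K'$ define

$$\sigma=cw'_j,\qquad w=w'+(\alpha-1)w'_je_j-\sigma\xi . \tag{4}$$

Then $Y^Tw=Y'^Tw'=0$. We call $w\in K$ the *predecessor* of $w'$. The linear map $w'\mapsto(w,\sigma)$ is injective, so

$$q'(w')^2=q(w)^2+\sigma^2 \tag{5}$$

defines a Euclidean norm on $K'$.

**Lemma 3.4:** *If $Y'$ has rank $n$ and $|w_j|\le\lambda q(w)$ for all $w\in K$, then*

$$\Delta(Y',q')\le\Delta(Y,q)\sqrt{(\alpha-c\xi_j)^2+c^2\lambda^2}.$$

*Proof:* Append the row $g^T$ to $Y$. The dependencies become the vectors $(w+\sigma\xi,\sigma)$ with $w\in K$ and $\sigma\in\mathbb R$. Give them the squared norm $q(w)^2+\sigma^2$. By (3), this leaves $\Delta$ unchanged.

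Next apply a transformation of determinant one to the rows $y_j,g$ that turns the first into $\alpha y_j+cg$, and carry the norm along. Again $\Delta$ is unchanged. The coordinate of a dependency on the second of the new rows is

$$\psi(w,\sigma)=\alpha\sigma-c(w_j+\sigma\xi_j).$$

Finally delete that row. The remaining dependencies form the kernel of $\psi$, with the norm (5). Apply (3) to an orthonormal basis that extends a basis of this kernel. It shows that $\Delta$ is multiplied by the dual norm of $\psi$, which is at most the stated square root. □

## 4 Point-Sliding

The oracle works in phases. We arrange that a small step of length $c$ can gain only about $\varepsilon c$, where $\varepsilon$ bounds the negative entries in Lemma 3.2, and must lose a multiple of $c^2$. The net gain is then $O(\varepsilon^2)$. The loss is witnessed by an auxiliary point $x^*$ whose slacks have a growing product. A row that receives a large step is *frozen* and is no longer used to build cuts.

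Fix a large absolute constant $C_1$, to be chosen in Lemma 4.3. The constants $C$ in Lemmas 4.1–4.3 do not depend on it. Put

$$r=2\lceil C_1k\log m\rceil,\qquad T=\lceil m^2/C_1\rceil,\qquad \varepsilon=\frac{8\sqrt r}{m},\qquad \delta^2=\frac{9k}m+\frac1r .$$

We assume $r\le m/16$. This holds if $k\le c_0n/\log n$ and $c_0$ is small enough. For large $C_1$ we also have $2k+3\le r/2$ and $\delta^2\le1/C_1\le1/9$.

Let $K_0$ be the space of dependencies at the start of a phase. Suppose that the first $t$ cuts of the phase came from vectors $\xi^1,\dots,\xi^t$ as in (4). Taking predecessors repeatedly, we assign to each current dependency $w$ a vector $p(w)\in K_0$ and numbers $\sigma_1,\dots,\sigma_t$. Define

$$v(w)=\sum_{l=1}^t\sigma_l\xi^l,\qquad V=\{v(w)\mid w\in K\},\qquad u(w)=(d_iw_i)_{i=1}^m .$$

For a proper system, $V$ is a subspace of dimension at most $k$. The oracle proceeds as follows.

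**O₀:** Bring the system into standard form, and put $q(w)=\sqrt m\,\|w\|$ on $K_0$. Let $B$ be the orthogonal projection onto $K_0^\perp$ of

$$B_0=\{a'+a''\mid \|a'\|\le\sqrt r,\ \|a''\|_1\le r\}.$$

Choose $W$ by Lemma 3.3 with $l=r/2$. Set $x^*=0$, $\rho=\mathbf 1$, $S=0$, and declare all rows *free*.

**O₁:** Receive the trial point $z$. Let $N$ be the set of free rows with $\ell_i(V)\le8k/m$. By Lemma 3.2, choose $\xi$ supported on $N$ with

$$\xi\in W,\quad \xi\perp K_0,\quad \xi\perp V,\quad \sum_i\frac{\xi_i}{\rho_i}=0,\quad \xi^TYz=\xi^TYx^*=0. \tag{6}$$

Find $b\in\mathbb R^n$ with $Yb=-\xi$. Return the cut $g^Tx\ge0$, where $g=-Y^T\xi$.

**O₂:** Observe the step (2), and scale $(\alpha,c)$ according to its type.

- (a) Row $j$ is free and $c\le\alpha$. Scale so that $\alpha=1$, and put $\tau=c$.
- (b) Row $j$ is free and $c>\alpha$. Scale so that $\alpha+2\delta c=1$, put $\tau=1$, and freeze row $j$.
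- (c) Row $j$ is frozen. Scale so that $\alpha^2+9\delta^2c^2=1$, and put $\tau=0$.

Update $q$ by (5), and set

$$x^*:=x^*+\frac{\tau}{64}\,b,\qquad \rho:=\rho-\frac{\tau}{64}\,\xi+\frac{\tau^2}{64}\,e_j,\qquad S:=S+\tau^2 .$$

Freeze every row with $\rho_i\notin[1/2,2]$.

**O₃:** IF $P$ is unbounded THEN continue as in Section 2; ELSE IF $S\ge r$ or the phase has lasted $T$ iterations THEN go to O₀; ELSE go to O₁.

We first check, by induction, that O₁ can be carried out. All cuts pass through $0$. Hence $d\ge0$, and $d_i=1$ for free rows. Since $\xi$ is supported on free rows, (4) gives $u(w')=u(w)+\sigma\xi$. Together with (5) and (6), this yields for all $w\in K$

$$u=p+v,\qquad v\in W\cap K_0^\perp,\qquad \|v\|^2=\sum_l\sigma_l^2,\qquad q(w)^2=m\|p\|^2+\|v\|^2 . \tag{7}$$

System (6) has at most $r/2+2k+3\le r$ equations, and $\mathbf 1\in K_0$. At most $m/8$ rows have $\ell_i(V)>8k/m$. By Lemma 4.1 below, at most $2r\le m/8$ rows are frozen. So Lemma 3.2 applies.

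For $w\in K$ we have $\xi^Tw=\xi^Tu(w)=0$ by (6) and (7). Thus $\xi$ lies in the column space of $Y$, and $b$ exists. Moreover $g^Tb=1$, so $g\ne0$. The cut passes through $z$ and $x^*$ by (6).

The stored system also remains strictly solvable. Otherwise Motzkin's transposition theorem (see Schrijver [1986]) would give a nonzero $w\in K$ with $w\ge0$ and $d^Tw\le0$. Then $u(w)=0$, and (7) gives $q(w)=0$, a contradiction. Hence the system is proper as long as $P$ is bounded.

**Lemma 4.1:** *Throughout a phase, $1/3\le\rho_i\le3$ and $s_i(x^*)\ge d_i\rho_i$ for all $i$. Moreover,*

$$\sum_i\log\rho_i\ge S/256,\qquad \|\rho-\mathbf 1\|^2\le CS,$$

*and at most $2S$ rows are frozen.*

*Proof:* The change $\nu$ of $\rho$ in one iteration has $\|\nu\|\le\tau/32$. It is supported on rows that were free, where $1/2\le\rho_i\le2$. This gives the bounds on $\rho_i$.

Moving $x^*$ changes each old slack by $-\tau\xi_i/64$ and makes $g^Tx^*=\tau/64$. The inequality $s_i(x^*)\ge d_i\rho_i$ is therefore preserved for $i\neq j$. It is preserved for $i=j$ because $c\ge\alpha\tau$, and because row $j$ was free if $\tau>0$.

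From (6) and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the sum $\sum_i\log\rho_i$ grows by at least

$$\frac{\tau^2}{128}-4\|\nu\|^2\ge\frac{\tau^2}{256}.$$

Since $\sum_i\rho_i=m+S/64$, it follows that $H(\rho)\le S/64$. As $\rho_i\in[1/3,3]$, this implies $\|\rho-\mathbf 1\|^2\le CS$.

The entry $\rho_i$ of a frozen row never changes, and each $\rho_i\notin[1/2,2]$ contributes at least $1/6$ to $H(\rho)$. So at most $S$ rows are frozen for this reason. There are at most $S$ steps of type (b). □

For $w\in K$, let $\omega_i\ge0$ be defined by $\omega_i^2=\sum\sigma_l^2$, where the sum runs over the steps of types (b) and (c) made on row $i$.

**Lemma 4.2:** *Throughout a phase, every $w\in K$ satisfies, for all $i$,*

$$|v_i|\le\delta\|v\|,\qquad |u_i|\le\delta q(w),\qquad |w_i|\le3\delta q(w),\qquad |w_i|\le|u_i|+3\delta\omega_i .$$

*Proof:* The new space $V$ is contained in the orthogonal sum of the old one and $\mathbb R\xi$. So $\ell_i(V)$ grows by at most $\xi_i^2\le1/r$, and it can grow only if it was at most $8k/m$. Hence always $\ell_i(V)\le\delta^2-1/m$. This gives the first inequality. The second follows from (7) and the Cauchy–Schwarz inequality.

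Up to the moment at which a row is frozen because of $\rho_i$, or receives a step of type (b), we have $w_i=u_i$. After a step of type (b),

$$|w_j'|=(\alpha+2\delta c)|w'_j|=|u_j(w')|+2\delta|\sigma|,$$

which gives the last two inequalities for row $j$. In a step of type (c) we have $\xi_j=0$, so $u_j$ is unchanged and

$$w_j'^2=w_j^2+9\delta^2\sigma^2 .$$

Both $q^2$ and $\omega_j^2$ grow by $\sigma^2$, so both inequalities are preserved. For all other frozen rows, $w_i$ and $u_i$ are unchanged. □

**Lemma 4.3:** *Let $C_1$ be large enough, and let $D_0$ be the value of $D$ at the start of a phase. After every iteration of the phase in which $P$ is bounded,*

$$\log D\le\log D_0+\frac{r-S}{256}.$$

*Proof:* Note that $S\le r+1\le2r$. We bound the minors and the central weights separately.

*The minors.* At the start, $\sqrt m\,Z$ has orthonormal columns. By the Cauchy–Binet formula, some $k\times k$ minor of $Z$ has absolute value at least $m^{-k}$. So initially $\Delta\le m^kD_0$ by (3).

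Apply Lemma 3.4 to each step. By Lemma 4.2, we may take $\lambda=\delta$ for a free row and $\lambda=3\delta$ for a frozen row. We also have $-\varepsilon\le\xi_j$ and $|\xi_j|\le\delta$. For the three types of steps, $\Delta$ is therefore multiplied by at most

$$\exp(\varepsilon\tau+\delta^2\tau^2/2),\qquad \alpha+2\delta c=1,\qquad \sqrt{\alpha^2+9\delta^2c^2}=1 .$$

By Lemma 4.2, all rows of the current $Z$ have norm at most $3\delta\le1$. Hadamard's inequality and (3) give

$$\log|\det Y_I|\le\log D_0+k\log m+\varepsilon\sqrt{TS}+\delta^2S/2\le\log D_0+Cr/\sqrt{C_1}. \tag{8}$$

*The weights.* Let $w$ be the current central weights, and put $a_i=u_i\rho_i\ge0$ and $H=H(a)$. By Lemma 4.1,

$$\sum_ia_i\le\sum_iw_is_i(x^*)=m .$$

Since $\hat a_i/\rho_i\ge1/24$, Lemma 4.2 gives $w_i\le(\hat a_i/\rho_i)(1+72\delta\omega_i)$. At most $4r$ of the $\omega_i$ are nonzero, and $\sum_i\omega_i^2\le\|v\|^2$. Lemmas 3.1 and 4.1 now yield

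$$\sum_{i\in I}\log w_i\le k\log24-H-\frac S{256}+144\sqrt r\,\delta\|v\| . \tag{9}$$

*The last term.* Put $\Lambda=1+H/r$. We have $u_i-1=((a_i-1)+(1-\rho_i))/\rho_i$. Thus $u-\mathbf 1\in C\Lambda B_0$ by Lemmas 3.1 and 4.1. By (7) and $\mathbf 1\in K_0$, the vector $v$ is the projection of $u-\mathbf 1$ onto $K_0^\perp$. We claim that

$$\delta\|v\|\le C\Lambda\sqrt{k\log m}. \tag{10}$$

Suppose first that $k/m\ge1/r$, so that $\delta^2\le10k/m$. The expectation in Lemma 3.3 is at most $\sqrt{rm}+r\sqrt{2\log 2m}$. Since $v\in W\cap C\Lambda B$, we get $\|v\|\le C\Lambda\sqrt{m\log m}$, and (10) follows.

Suppose next that $k/m<1/r$, so that $\delta^2\le10/r$. The first inequality of Lemma 4.2 gives

$$\|v\|^2=v^T(u-\mathbf 1)\le C\Lambda(\sqrt r+r\delta)\|v\| .$$

Hence $\delta\|v\|\le C\Lambda$, and (10) follows again.

Adding (8) and (9), and using (10) and $k\log m\le r/C_1$, we obtain

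$$\log D\le\log D_0-H-\frac S{256}+\frac{C(r+H)}{\sqrt{C_1}} .$$

It remains to choose $C_1$ with $C/\sqrt{C_1}\le1/256$. □

**Theorem 4.4:** *There are absolute constants $c_0,C>0$ with the following property. Let $1\le k\le c_0n/\log n$. For every sliding method with $m=n+k$ inequalities that starts from a proper system, the oracle can choose its cuts so that*

$$\operatorname{vol}P_t\ \ge\ m^{-n}\exp\!\left(-\frac{Ck\log n}{n^2}\,t\right)\operatorname{vol}P_0\qquad\text{for all }t\ge0 .$$

*Proof:* Use the oracle above. We may assume that $P_1,\dots,P_t$ are bounded. By Lemma 4.3, a phase that ends with $S\ge r$ does not increase $D$. Every other completed phase lasts $T$ iterations and increases $\log D$ by at most $r/256$. The same bound holds for the phase in progress. So the total increase of $\log D$ is at most $(1+t/T)r/256$. By Lemma 2.2,

$$\frac{\operatorname{vol}P_t}{\operatorname{vol}P_0}\ge\left(\frac2m\right)^n\exp\!\left(-\Big(1+\frac tT\Big)\frac r{256}\right).$$

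Finally, $r/256\le n\log2$ and $r/T\le Ck\log n/n^2$. □

The theorem remains true if the method may also relax right-hand sides. Ignoring the relaxations gives a sliding method whose polytopes are contained in the actual ones.

## 5 Arbitrary Updates

A general method may also combine old inequalities with each other, and Lemma 4.2 then breaks down. We use instead the infimum $\mu(P)$ of the volumes of all simplices containing $P$. Enlarging $P$ cannot decrease $\mu$, so it suffices to control a single cut.

**Lemma 5.1:** *Let $k\le c_0n^{1/3}$, with $c_0$ small enough. For every proper system and every trial point, there is a cut through the analytic center such that the remaining part $P^+$ of $P$ satisfies*

$$\mu(P^+)\ge\exp(-Ck^4/n^2)\,\mu(P).$$

*Proof:* Assume standard form. For $w\in\mathbb R_+^m$ define

$$f(w)=\max\Big|\det\Big(\sum_{i\in G_1}w_iy_i,\ \dots,\ \sum_{i\in G_n}w_iy_i\Big)\Big|,$$

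where the maximum is over pairwise disjoint sets $G_1,\dots,G_n$. This function is homogeneous of degree $n$ and has three further properties.

(i) Multiplying one coordinate of $w$ by $\lambda\ge1$ multiplies $f$ by at most $\lambda$. Indeed, if that coordinate is $i\in G_l$, the new determinant is the old one plus $\lambda-1$ times the old determinant with $G_l$ replaced by $\{i\}$.

(ii) We have $f(w)\le16^kD\prod_i\hat w_i$. By multilinearity, each determinant is at most $D\prod_l\sum_{i\in G_l}w_i$. Now use $x+x'\le16xx'$ and $1\le16x$ for $x,x'\ge1/8$.

(iii) Put $f^*=m^n/(n!\,\mu(P))$. If $p\in K$, $p\ge0$ and $\mathbf 1^Tp=m$, then $f(p)\le f^*$. This holds because the $n$ functions $\sum_{i\in G_l}p_is_i$ are nonnegative on $P$ and have sum at most $m$ there. In particular, $f^*\ge f(\mathbf 1)\ge D$.

*The cut.* Let $N=\{i\mid\ell_i(K)\le2k/m\}$, so that $|N|\ge m/2$. Let $E$ be the space of restrictions to $N$ of the vectors in $K+\mathbb R\,Yz$. Its dimension is at most $2k$. Take an Auerbach basis $b^1,b^2,\dots$ of $E$ for the $\ell_1$-norm, that is, a basis of unit vectors whose coefficient functionals have norm one.

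The numbers $\ell_i(E)+\sum_l|b^l_i|$, $i\in N$, have sum at most $4k$. So one of them, with index $j$ say, is at most $\eta:=8k/m$. Thus

$$x_j^2\le\eta\|x\|^2,\qquad |x_j|\le\eta\|x\|_1\qquad\text{for all }x\in E. \tag{11}$$

By the Hahn–Banach theorem, there is $\zeta\in\mathbb R^N$ with $\|\zeta\|_\infty\le\eta$ and $x_j=\zeta^Tx$ on $E$. Put $\xi=e_j-\zeta$, extended by zero outside $N$. Then $\xi\perp K$ and $\xi^TYz=0$, while $\xi_j\ge1/2$ and $\xi_i\ge-\eta$ for all $i$. Hence $g=-Y^T\xi$ is nonzero, and the cut $g^Tx\ge0$ passes through $z$.

*An enclosing simplex.* Take any simplex containing $P^+$, and scale its facet functions $F_0,\dots,F_n$ to have sum $m$. By Farkas' lemma and $\sum_i s_i\equiv m$, we can write

$$F_l(x)=\sum_{i=1}^mQ_{li}w_is_i(x)+Q_{l0}\,\sigma g^Tx .$$

Here $w\ge0$, $\sigma\ge0$, and each column of $Q$ is a probability vector. Summing over $l$ shows that $p:=w-\sigma\xi$ lies in $K$ and that $\mathbf 1^Tp=\mathbf 1^Tw=m$.

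The volume of the simplex is $m^n/(n!\,|\det(\nabla F_1,\dots,\nabla F_n)|)$. This determinant is affine in each column of $Q$. So we may replace the columns, one at a time, by unit vectors without decreasing its absolute value. The $n+1$ gradients still sum to zero, so any one of them can be the omitted one. We omit the one containing $g$ and find that the volume is at least $m^n/(n!f(w))$. It remains to prove

$$f(w)\le\exp(Ck^4/n^2)f^* .$$

*The estimate.* We may assume $f(w)\ge D$. Then (ii) and Lemma 3.1 give $H(w)\le k\log16$. So $w-\mathbf 1=a'+a''$ with $\|a'\|\le C\sqrt k$ and $\|a''\|_1\le Ck$.

The vector $x=p-\mathbf 1$ is the projection of $w-\mathbf 1$ onto $K$. Hence $\|x\|\le Ck$ and $\sigma\le Ck$. For $i\in N$ we get $|x_i|\le Ck\sqrt{2k/m}\le1/2$. Outside $N$ we have $p_i=w_i$. So $p\ge0$, and $f(p)\le f^*$ by (iii). Since $x\perp\xi$,

$$\|x_N\|^2=x_N^T(a'+a'')_N\le C\sqrt k\,\|x_N\|+Ck,$$

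and therefore $\|x_N\|^2\le Ck$. From $1/p_i=1-x_i+x_i^2/p_i$ and (11),

$$\sum_{i\in N}\frac{\xi_i}{p_i}=\sum_{i\in N}\frac{\xi_ix_i^2}{p_i}\le Ck\eta .$$

For small $c_0$ we have $2\sigma\eta\le1/2$. Moreover $w\ge(1-2\sigma\eta)p$, and the two vectors have the same support. By (i) and homogeneity,

$$f(w)\le f^*\,(1-2\sigma\eta)^{-k}\prod_{i\in N}\Big(1+\frac{\sigma\xi_i}{p_i}\Big).$$

Put $\theta=\sigma\xi_j/p_j\ge\sigma/3$. Use $\log(1+\theta)\le\theta-\frac14\min\{\theta,\theta^2\}$ for the $j$th factor, and the usual linear bound for the others. This gives

$$\log\frac{f(w)}{f^*}\le Ck\eta\,\theta-\frac14\min\{\theta,\theta^2\}.$$

For small $c_0$ we have $Ck\eta\le1/4$, and the right-hand side is at most $(Ck\eta)^2=O(k^4/n^2)$. □

**Theorem 5.2:** *There are absolute constants $c_0,C>0$ with the following property. Let $1\le k\le c_0n^{1/3}$. For every method with $m=n+k$ inequalities that starts from a proper system, the oracle can choose its cuts so that*

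$$\operatorname{vol}P_t\ \ge\ m^{-n}\exp\!\left(-\frac{Ck^4}{n^2}\,t\right)\operatorname{vol}P_0\qquad\text{for all }t\ge0 .$$

*Proof:* Apply Lemma 5.1 in every iteration. Each $P_t$ has interior points. If it is bounded, its system is proper once any rows $0\ge0$ are read as $1\ge0$. Thus $\mu(P_t)\ge\exp(-Ck^4t/n^2)\mu(P_0)$. By Lemma 2.2, $\operatorname{vol}P\le\mu(P)\le m^n\operatorname{vol}P$. □

## 6 Sharpness

We now give a sliding method that attains the rate of Theorem 4.4 up to the logarithm. Here any $1\le k\le n$ is allowed, and arithmetic is exact.

Partition the rows into $k$ blocks with sizes between $2m/(3k)$ and $3m/(2k)$. Let $\Pi$ be the orthogonal projection that averages over each block. Put $\eta^2=k/(6m)$ and

$$\Phi(Y)=\max\{|\det U^TY|\ \mid\ U\in\mathbb R^{m\times n},\ \|(I-\Pi)U\|\le1,\ \|\Pi U\|\le\eta\}.$$

The method keeps $Y$ of rank $n$ and $\sum_i s_i\equiv n$.

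Choose an orthonormal basis of the column space of $Y$ that diagonalizes the form $\|\Pi x\|^2$. Its vectors can be written as $a_i\cos\varphi_i+b_i\sin\varphi_i$ with $0\le\varphi_i\le\pi/2$. Here the $a_i$ form an orthonormal basis of $\ker\Pi$. The at most $k$ vectors $b_i$ with $\varphi_i>0$ are orthonormal in the range of $\Pi$, and the other $b_i$ are zero. Put $\lambda_i=\cos\varphi_i+\eta\sin\varphi_i$. By Hadamard's inequality, the maximum is attained by the matrix $U$ with columns $a_i+\eta b_i$, and

$$\Phi(Y)=\sqrt{\det Y^TY}\ \prod_i\lambda_i,\qquad \eta^k\le\prod_i\lambda_i\le(1+\eta^2)^{k/2}. \tag{12}$$

Let the columns of $G$ be the basis vectors divided by the $\lambda_i$. Then

$$U^TG=I,\quad Y=GU^TY,\quad \mathbf 1^TU=0,\quad \|(I-\Pi)G\|\le1,\quad \|\Pi G\|\le1/\eta .$$

Let $\tau\in\mathbb R^m$ be the diagonal of $GU^T$, so that $\mathbf 1^T\tau=n$. Put $\sigma=k/(110m)$.

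**A₀:** Start from a simplex $P_0$ whose facet functions have sum $n$. Split one of them into $k$ equal parts.

**A₁:** Compute $U$, $G$ and $\tau$. Take the trial point $z$ that solves $U^T(s(z)-\tau)=0$, and receive $g$. Solve $Y^TU\gamma=g$. Scale $g$ and $\gamma$ so that the largest entry of $U\gamma$, the $j$th say, equals $1/m$. Put $h=\mathbf 1/m-U\gamma$, so that $h\ge0$ and $h_j=0$.

**A₂:** Multiply each $s_i$ by $1+\sigma h_i$, and add $\sigma g^T(x-z)$ to $s_j$. Divide all rows by $1+\sigma h^T\tau/n$, and return to A₁.

**Proposition 6.1:** *For every choice of cuts, this sliding method satisfies*

$$\operatorname{vol}P_t\le\left(\frac{5m}k\right)^k\exp\!\left(-\frac{kt}{220m^2}\right)\operatorname{vol}P_0 .$$

*Proof:* We have $\|\gamma\|\le\|U\gamma\|\le\|h\|$. Since $h\ge0$,

$$\frac{2k}{3m}\|h\|^2\le\|\Pi h\|^2=\frac1m+\|\Pi U\gamma\|^2\le\frac1m+\frac k{6m}\|h\|^2 .$$

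Hence $\|h\|^2\le2/k$. Before the division, A₂ multiplies $U^TY$ from the left by $I+\sigma X$, where

$$X=U^T(\operatorname{diag}(h)G+e_j\gamma^T),\qquad \operatorname{tr}X=h^T\tau+1/m .$$

The block sizes give $\|\operatorname{diag}(h)\Pi\|_F\le3\eta\|h\|$. Splitting $G$ into $(I-\Pi)G+\Pi G$, we get

$$\|X\|_F^2\le(1+\eta^2)(1+3+1)^2\|h\|^2\le55/k .$$

In particular, $\sigma\|X\|_F\le1/2$ and $\sigma|h^T\tau|<n$. Since $Y^Th=-g$, the rows before the division have sum $n+\sigma h^Ts(z)=n+\sigma h^T\tau$. So the division restores $\sum_i s_i\equiv n$.

The squared moduli of the eigenvalues of $X$ have sum at most $\|X\|_F^2$. Hence $\log|\det(I+\sigma X)|\ge\sigma\operatorname{tr}X-\sigma^2\|X\|_F^2$. The division subtracts at most $\sigma h^T\tau$ from the logarithm of the determinant. So $\log\Phi$ grows by at least

$$\frac\sigma m-\frac{55\sigma^2}k=\frac k{220m^2}.$$

As in Lemma 2.2, $\operatorname{vol}P\le n^n/(n!\max_I|\det Y_I|)$, with equality at the start. By (12) and the Cauchy–Binet formula, passing between this maximum and $\Phi$ at the two ends of the run costs a factor of at most

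$$\binom mk^{1/2}(1+\eta^{-2})^{k/2}\le(5m/k)^k .\qquad\square$$

Combining this with Theorem 4.4 gives the following.

**Corollary 6.2:** *Let $1\le k\le c_0n/\log n$ and $L\ge2\log(n+k)$. In the worst case, the best sliding method with $n+k$ inequalities needs $\Omega(n^3L/(k\log n))$ and $O(n^3L/k)$ iterations to reduce the volume of an initial simplex by the factor $\exp(-nL)$.*

Hence the good behavior observed by Faigle et al. [1997] has no worst-case counterpart for point-sliding unless the number of extra inequalities is nearly linear in $n$. For arbitrary updates our result is sharp only for bounded $k$. We have not been able to replace $k^4$ by $k\log n$ in Theorem 5.2.
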